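# Exact Power Envelopes for Multivariate Normality Tests via Scaled Residuals in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how much power is available to normality tests that, like the cumulant Hessian test of Chan, Ling, Tang and Yam, use a sample only through its scaled residuals. The dimension $p<n$ grows with $p/n\to\gamma\in(0,1]$. The alternatives are contiguous and have independent coordinates, perturbed either identically or with random signs. With the symmetric square root, the residuals retain exactly the fraction $a(\gamma)^{2k}$ of the information of Hermite degree $k$, where $a$ is an elliptic integral and $a(1)=8/(3\pi)$. We then find the sharp power envelope over all choices of square root. It is given by a variational formula, and lies strictly below the power of an exact test that does not whiten the data. The symmetric root attains this envelope for polynomial perturbations when $\gamma$ is small enough, and never when $\gamma$ is close to 1. Finally, we consider the marginal statistic of Chan et al. with $N$ uniform points in a fixed ball. If $\gamma\le 11/36$, its efficiency relative to the envelope is $N/(N+2)$ against pure skewness with random signs. Against identical or symmetric local perturbations, its limiting power equals its level.

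## 1 Introduction

Much of multivariate analysis is derived under a normal model, and a large literature is devoted to checking that model; see Ebner and Henze (2020) for a survey. Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^p$, where $n\ge p+1$, with sample mean $\overline X_n$ and sample covariance matrix $S_n:=n^{-1}\sum_i(X_i-\overline X_n)(X_i-\overline X_n)^\top$. The hypothesis is

$$H_0:\ X_1\text{ has a non-degenerate normal law.}$$

Most tests start from the scaled residuals $S_n^{-1/2}(X_i-\overline X_n)$, whose null law is free of the parameters (Iwashita and Klar, 2020; Szkutnik, 2021). Affine invariant tests use only their inner products. Other tests inspect individual coordinates of the residuals, formed with this or another square root (Doornik and Hansen, 2008; Villaseñor Alva and González Estrada, 2009; Shimizu and Iwashita, 2026).

The test of Chan, Ling, Tang and Yam (2023) is of the second kind. It combines a dependence statistic with the marginal statistic

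$$D^{(n)}_N:=n\sum_{l=1}^N\sum_{j=1}^p\{\Lambda_j''(t_{lj})-1\}^2.$$

Here $\Lambda_j$ is the empirical cumulant generating function of the $j$th residual coordinate, and $t_1,\dots,t_N$ are uniform points in the ball of radius $R$. They recommend $R=3$ and $N=500$. Their theory keeps $p$ fixed, but their simulations show large gains against laws with independent coordinates when $p$ is comparable to $n$. For uniform coordinates with $n=25$ and $p=10$, the power of $D^{(n)}_N$ is 94%, against 21% for the best competitor. We ask how far one can go in this regime by changing the statistic, or by changing the square root as well.

A *whitening rule* is a measurable, possibly randomized, matrix $W=W(\overline X_n,S_n)$ with $W^\top S_nW=\mathbf I_p$. Symmetric, Cholesky and principal component roots are examples. Let $Z$ be the $n\times p$ matrix with rows $(X_i-\overline X_n)^\top W$. A *residual test* is a $[0,1]$-valued function of $Z$. This covers random evaluation points and simulated critical values. Rules and tests may depend on $n$ and on the alternative. Throughout, the level $\alpha\in(0,1)$ is fixed and

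$$p\le n-1,\qquad p/n\to\gamma\in(0,1].$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\mathrm{He}_k$ be the Hermite polynomials, normalized in $L^2(\varphi)$. Fix a nonzero $h=\sum_{k\ge3}c_k\mathrm{He}_k\in L^2(\varphi)$. Thus $c_3$ and $c_4$ are the skewness and kurtosis components. Take any $h_n\to h$ in $L^2(\varphi)$ with $\int h_n\varphi=0$ and $\varepsilon_n|h_n|\le1$; truncating and recentering $h$ gives such a sequence. We consider two alternatives, in which the coordinates of $X_1$ are independent.

**(A)** Every coordinate has density $(1+\varepsilon_nh_n)\varphi$, where $\varepsilon_n=(np)^{-1/2}$.

**(B)** The $j$th coordinate has density $(1+\sigma_j\varepsilon_nh_n)\varphi$, where $\varepsilon_n=n^{-1/2}p^{-1/4}$. Power is averaged over $\sigma\in\{-1,1\}^p$.

Define

$$\psi(r)=\sum_{k\ge3}w_kr^{2k}:=\begin{cases}\sum_kc_k^2r^{2k}&\text{under (A)},\\[2pt] \frac12\big(\sum_kc_k^2r^{2k}\big)^2&\text{under (B)},\end{cases}$$

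and

$$a(\gamma):=\frac4\pi\int_0^{\pi/2}\sin^2\theta\,\sqrt{1-\gamma\cos^2\theta}\;d\theta .$$

All limiting powers below have the form $\beta(v):=\Phi(\sqrt v-\Phi^{-1}(1-\alpha))$. We call $v$ the *information*, and a ratio of informations an *efficiency*. We show that the best information is

- $\psi(a(\gamma))$ for residual tests with the symmetric root;
- the value $\mathcal E(\psi,\gamma)$ of an explicit variational problem, for residual tests with an arbitrary rule;
- $\psi(1)$, which is strictly larger than both, for unrestricted tests of exact size $\alpha$.

In particular, the residuals remain informative when $n=p+1$, where every affine invariant statistic is constant.

Local power of residual tests has been studied for fixed $p$, for instance by Henze and Wagner (1997). In growing dimension, particular tests have been developed for normality (Chen and Xia, 2023) and for independent component models (Liu, Wang and Lopes, 2026). Closest in spirit to our work is that of Onatski, Moreira and Hallin (2013), who found envelopes for eigenvalue-based sphericity tests in proportional dimension. It is known that the symmetric root maximizes the total covariance between original and whitened coordinates (see Kessy, Lewin and Strimmer, 2018). The constant $a(\gamma)$ is the mean square root of the Marchenko–Pastur law, which also appears in quantum state discrimination (Montanaro, 2007). We are not aware of an earlier power envelope for residual tests in this regime, even for one rule.

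Section 2 treats the symmetric root, and Section 3 treats general rules. Section 4 compares $D^{(n)}_N$ with the envelopes, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Power Envelope of the Scaled Residuals

Unless stated otherwise, probabilities refer to $N_p(0,\mathbf I_p)$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|_s$ for the $L^s$ norm of a random variable.

Let $m:=n-1$, and let $Q$ be an $n\times m$ matrix whose columns are orthonormal and orthogonal to $\mathbf 1=(1,\dots,1)^\top$. Let $x_1,\dots,x_p$ be the columns of the data matrix, and let $Y$ have columns $y_j:=n^{-1/2}Q^\top x_j$. Then $Y$ has i.i.d. $N(0,1/n)$ entries and $S_n=Y^\top Y$. For any rule, put

$$V:=YW,\qquad B:=W^{-1},\qquad\text{so that}\qquad Y=VB,\qquad Z=\sqrt n\,QV.$$

The law of $Y$ is invariant under left multiplication by orthogonal matrices. Hence $V$ is uniform among $m\times p$ matrices with orthonormal columns, and is independent of $(\overline X_n,B)$. A residual test observes $V$ but not $B$.

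Let $\mathcal H_k$ be the space of homogeneous harmonic polynomials of degree $k$ on $\mathbb R^m$. Let $\langle\cdot,\cdot\rangle_{\mathbb S}$ and $\|\cdot\|_{\mathbb S}$ refer to $L^2$ of the uniform law on the unit sphere. For $x\in\mathbb R^n$, set

$$\ell_h(x):=\frac1{\sqrt n}\sum_ih(x^{(i)})\ \text{ under (A)},\qquad \ell_h(x):=\frac1n\sum_{i<i'}h(x^{(i)})h(x^{(i')})\ \text{ under (B)}.$$

Let $\ell_{h,k}$ be the component of $\ell_h$ of total Hermite degree $k$. The first lemma expands the likelihood ratio $L$ of the whole sample, averaged over the signs under (B).

**Lemma 1.**

(a) *$L$ is uniformly integrable, and $\log L=p^{-1/2}\sum_j\ell_h(x_j)-\psi(1)/2+o_P(1)$. The first term is asymptotically $N(0,\psi(1))$.*

(b) *For each $k\ge3$ there is $f_k=f_{k,n}\in\mathcal H_k$ with $\|\ell_{h,k}(x_1)-f_k(y_1)\|_2\to0$ and $\|f_k\|_{\mathbb S}^2\to w_k$.*

We therefore need the joint law of sums of harmonics evaluated at the columns of $VA$, for several matrices $A$. The proof uses the eigenfunction method of Meckes (2009).

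**Lemma 2.** *Fix $r$ and $k_1,\dots,k_r\ge3$. For each $n$, let $g_i\in\mathcal H_{k_i}$ satisfy $\|g_i\|_{\mathbb S}=O(1)$, and let $A_i$ be nonrandom $p\times p$ matrices with $\|A_i\|\le\log n$. Then the variables $F_i:=p^{-1/2}\sum_jg_i(VA_ie_j)$ are centered, and*

$$\mathbb E F_iF_{i'}=\langle g_i,g_{i'}\rangle_{\mathbb S}\,\frac1p\sum_{j,l}\big((A_i^\top A_{i'})_{jl}\big)^{k_i}+o(1).$$

*If these covariances converge, then $(F_1,\dots,F_r)$ is asymptotically normal with the limiting covariance matrix.*

When $h$ is a polynomial, let $f$ be the sum of the $f_k$ with $w_k>0$, and define

$$F(A):=\frac1{\sqrt p}\sum_jf(VAe_j),\qquad q(A,A'):=\frac1p\sum_kw_k\sum_{j,l}\big((A^\top A')_{jl}\big)^k.$$

Thus $F(B)$ approximates the score, and $q$ is the asymptotic covariance of $F$. Put $B_0:=B\,\mathbb 1(\|B\|\le3)$. The next lemma lets us replace the unobserved $B$ by any matrix whose columns are close to those of $B_0$ in each fixed direction.

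**Lemma 3.** *Let $h$ be a polynomial and $v\ge0$. Let $\overline B$ be a random matrix such that $\|\overline B\|\le3$, the pair $(B,\overline B)$ is independent of $V$, and*

$$\max_j\sup_{|u|\le1}\|u^\top(B_0-\overline B)e_j\|_s=O(n^{-1/4})\quad\text{for every }s<\infty.\tag{1}$$

*If $q(\overline B,\overline B)\le v+o_P(1)$, then the power of level $\alpha$ residual tests is at most $\beta(v)+o(1)$.*

The last ingredient measures how large $\overline B$ can be. For a compactly supported probability measure $\mu$ on $[0,\infty)$, let

$$\mathcal A_\gamma(\mu):=\frac4{3\pi\gamma}\int_0^\infty\bigg[1-\Big(1-\gamma\int\frac{x^2}{x^2+s^2}\,\mu(dx)\Big)^{3/2}\bigg]ds.$$

**Lemma 4.** *Fix $C$. Uniformly over diagonal matrices $\mathbf D$ with entries in $[0,C]$,*

$$p^{-1}\mathbb E\|Y\mathbf D\|_*=\mathcal A_\gamma(\mu_{\mathbf D})+o(1),$$

*where $\mu_{\mathbf D}$ is the empirical law of the diagonal entries. Moreover, $\mathcal A_\gamma(\delta_x)=a(\gamma)x$ and $\mathcal A_\gamma(\mu)\le\int x\,\mu(dx)$.*

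These lemmas give our first result.

**Theorem 1.** *Consider (A) or (B), and let $a=a(\gamma)$.*

(a) *With $W=S_n^{-1/2}$, level $\alpha$ residual tests have power at most $\beta(\psi(a))+o(1)$, and this bound is attained. If $h$ is a polynomial, it is attained by rejecting for large $\sum_j\ell_{h^{(a)}}(Ze_j)$, where $h^{(a)}:=\sum_kc_ka^k\mathrm{He}_k$.*

(b) *Level $\alpha$ tests based on the whole sample have power at most $\beta(\psi(1))+o(1)$. This bound is attained by tests whose size is exactly $\alpha$ under every non-degenerate normal law.*

The tests in (b) condition on $(\overline X_n,S_n)$, so they are rotation tests in the sense of Langsrud (2005). The loss in (a) is therefore not a necessary cost of the unknown mean and covariance matrix.

## 3 General Whitening Rules

A general rule can rotate the residuals in any way that depends on $S_n$. We show that it suffices to consider the *weighted roots*

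$$W=\mathbf D(\mathbf DS_n\mathbf D)^{-1/2},\qquad\mathbf D\text{ nonrandom, diagonal and positive}.\tag{2}$$

Let $\psi^*(x):=\max_{0\le r\le1}\{xr-\psi(r)\}$, and define

$$\mathcal E(\psi,\gamma):=\sup_\mu J(\mu),\qquad J(\mu):=\mathcal A_\gamma(\mu)-\int\psi^*\,d\mu.$$

The supremum is over compactly supported probability measures on $[0,\infty)$.

**Theorem 2.** *Consider (A) or (B). For every sequence of whitening rules, level $\alpha$ residual tests have power at most $\beta(\mathcal E(\psi,\gamma))+o(1)$. This bound is attained by a sequence of residual tests that use weighted roots.*

The upper bound also holds against every invertible affine image of (A) or (B), since whitening the transformed sample is a whitening rule for the original one.

To prove the bound, we take $\overline B$ to be the posterior mean of $B_0$ after a noisy observation. This observation locates each column in any fixed direction, yet it carries only $o(p^2)$ nats of information about $Y$. The device is adapted from Eldan (2020) and El Alaoui and Montanari (2022). We combine it with the information bound on selection bias of Russo and Zou (2016).

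The variational formula shows that the best root changes with $\gamma$.

**Theorem 3.** *Let $k_0$ be the smallest $k$ with $w_k>0$.*

(a) *If $\psi$ is a polynomial of degree $2K$ and $\gamma\le(2K-1)/K^2$, then $\mathcal E(\psi,\gamma)=\psi(a(\gamma))$.*

(b) *There is an absolute constant $\gamma_0<1$ such that $\mathcal E(\psi,\gamma)>\psi(a(\gamma))$ whenever $\gamma\ge\min\{\gamma_0,4/k_0\}$.*

(c) *In all cases, $\mathcal E(\psi,\gamma)\le a(\min\{\gamma,5/9\})^6\,\psi(1)<\psi(1)$.*

For example, under (A) with $h$ a combination of $\mathrm{He}_3$ and $\mathrm{He}_4$, no rule improves on the symmetric root if $\gamma\le7/16$. This range contains all the ratios $p/n$ simulated by Chan et al. (2023).

| $\gamma$ | 0.2 | 0.4 | 0.5 | 1 |
|---|---|---|---|---|
| Skewness, $a(\gamma)^6$ | 0.856 | 0.722 | 0.659 | 0.374 |
| Kurtosis, $a(\gamma)^8$ | 0.812 | 0.647 | 0.573 | 0.269 |

*Table 1: Fraction of the information retained by the symmetric root under (A).*

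Table 1 also illustrates Theorem 3(b). When $\gamma=1$, discarding half of the coordinates before whitening retains the fraction $\frac12a(1/2)^8\approx0.287$ of the kurtosis information. Whitening all of them symmetrically retains only $0.269$.

## 4 Efficiency of the Marginal Hessian Statistic

We now compare the statistic of Chan et al. (2023) with these envelopes.

**Theorem 4.** *Fix $N\ge1$ and $R>0$. Let $t_1,\dots,t_N$ be independent and uniform on $\{t\in\mathbb R^p:|t|\le R\}$, independently of the data. Reject when $D^{(n)}_N$, computed with the symmetric root, exceeds its null $(1-\alpha)$-quantile given these points. The power of this test tends to $\alpha$ under (A), and under (B) it tends to*

$$\beta\Big(\frac N{N+2}\cdot\frac{c_3^4\,a(\gamma)^{12}}2\Big).$$

For $h=c_3\mathrm{He}_3$ under (B), we have $\psi(r)=c_3^4r^{12}/2$. The efficiency of $D_N^{(n)}$ relative to the best test with the symmetric root is therefore $N/(N+2)$. If $\gamma\le11/36$, Theorem 3(a) shows that this is also its efficiency relative to the best residual test with any rule. With $N=500$, no change of statistic or root can then increase the information by more than 0.4%.

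In contrast, $D^{(n)}_N$ extracts none of the available information under (A), or under (B) with even $h$. This does not conflict with the simulations of Chan et al., which concern fixed alternatives.

## 5 Conclusion

When $p/n$ has a positive limit, passing to scaled residuals loses a fixed share of the information about the local alternatives (A) and (B). We have computed this share for the symmetric root and for the best possible root. Against pure skewness with random signs, the marginal Hessian statistic nearly exhausts what the symmetric root retains. Conditioning on the sample covariance matrix avoids the loss altogether.

The envelopes also bound the combined test of Chan et al. (2023), but we have not computed the limiting power of its dependence statistic. Alternatives with a non-Gaussian copula, other than affine images of (A) and (B), are not covered. Theorem 3 also leaves a range of $\gamma$ in which we have not decided whether the symmetric root solves the variational problem.

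## 6 Appendix

The letter $C$ denotes constants that do not depend on $n$. We use four standard facts.

**(F1)** A function of $Y$ that is $\lambda$-Lipschitz for $\|\cdot\|_F$ is sub-Gaussian with variance proxy $\lambda^2/n$. Also $\mathbb P(\|Y\|>3)\le e^{-n/2}$. Note that $\|B\|=\|Y\|$.

**(F2)** A polynomial $g$ of degree $k$ in Gaussian variables satisfies $\|g\|_s\le(s-1)^{k/2}\|g\|_2$ for $s\ge2$. By polar coordinates, so does a homogeneous polynomial of a uniform point on the sphere.

**(F3)** Let $U$ be Haar on $SO(m)$, $g\in\mathcal H_k$ and $g'\in\mathcal H_{k'}$. The Funk–Hecke formula and Laplace's integral for Gegenbauer polynomials give

$$\mathbb E\,g(Uu)g'(Uv)=\langle g,g'\rangle_{\mathbb S}\;\mathbb E\Big(u^\top v+\mathrm i\vartheta\sqrt{|u|^2|v|^2-(u^\top v)^2}\Big)^k,$$

where $\vartheta$ is one coordinate of a uniform unit vector in $\mathbb R^{m-1}$.

**(F4)** Give $SO(m)$ the bi-invariant metric $\frac12\|\Omega\|_F^2$ on antisymmetric matrices $\Omega$. Its geodesics are $e^{t\Omega}U$, and smooth functions satisfy $\mathrm{Var}\,G\le(C/m)\mathbb E|\nabla G|^2$. For $g\in\mathcal H_k$, the function $U\mapsto g(Uu)$ is an eigenfunction of the Laplacian with eigenvalue $-k(k+m-2)$.

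Two further inequalities will be needed. First, for orthonormal $u,v$ and $k\ge1$, the last factor in (F3) has modulus at most $\mathbb E\vartheta^2=1/(m-1)$. Expanding in spherical harmonics and using $p\le m$, we get, for square integrable $r_j$,

$$\mathrm{Var}\sum_jr_j(Ve_j)\le2\sum_j\|r_j\|_{\mathbb S}^2.\tag{3}$$

Second, put $z(\theta):=\sqrt nQ\theta$. For polynomials $r$ on $\mathbb R^n$ of bounded degree,

$$\|r\circ z\|_{\mathbb S}\le C\|r(x_1)\|_2.\tag{4}$$

To see this, write $x_1=n^{-1/2}\xi\mathbf 1+(1+n^{-1/2}\rho)z(\theta)$. Here $\xi\sim N(0,1)$, $\rho=|Q^\top x_1|-\sqrt n$ and the uniform direction $\theta$ are independent. For fixed $\theta$, $r(x_1)$ is a polynomial of bounded degree in $(\xi,\rho)$. The moments of this pair converge to those of a non-degenerate normal law. Hence the squared value of the polynomial at $(0,0)$ is at most $C$ times its second moment given $\theta$, which yields (4).

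### 6.1 Proofs for Section 2

**Proof of Lemma 1.** (a) The columns are i.i.d. under both alternatives. The likelihood ratio of a column is $\prod_i\{1+\varepsilon_nh_n(x^{(i)})\}$ under (A), and its even part in $\varepsilon_n$ under (B). Terms of different orders in $\varepsilon_n$ are orthogonal, and the term of order $s$ has squared norm at most $(Cn\varepsilon_n^2)^s/s!$. The ratio is therefore

$$1+p^{-1/2}\{\ell_h(x)+r_n(x)\},\qquad \mathbb Er_n=0,\quad\|r_n\|_2\to0.$$

The squared norm of $\ell_{h,k}$ is $w_k$ under (A) and $(1-1/n)w_k$ under (B). Applying (F2) to partial sums over $k$ shows that $\ell_h^2$ is uniformly integrable. Lindeberg's theorem and a Taylor expansion of the logarithm give the expansion and the limit law. Since $L\ge0$ has mean one, as does its limit law, $L$ is uniformly integrable.

(b) Let $g=\ell_{h,k}$ and $\partial_0=n^{-1/2}\sum_i\partial_i$, and let $\Delta$ be the Euclidean Laplacian. Every Hermite factor in $g$ has degree at least 3, so it remains centered after two differentiations. Orthogonality then gives

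$$\|\partial_0g\|_2=O(n^{-1/2}),\qquad\|\partial_0^2g\|_2+\|\Delta g\|_2=O(1).$$

Let $x'=Q^\top x_1$ and $g'=\mathbb E(g\mid x')$, which has pure Hermite degree $k$ on $\mathbb R^m$. The Gaussian Poincaré inequality in the direction $\mathbf 1$ gives $\|g-g'\|_2=O(n^{-1/2})$. Also, $\Delta g'=\mathbb E(\Delta g-\partial_0^2g\mid x')$ has bounded norm.

In Gaussian $L^2(\mathbb R^m)$, the relations $\partial_i\partial_j^*-\partial_j^*\partial_i=\delta_{ij}$ imply

$$\Delta\Delta^*=\Delta^*\Delta+2m+4\sum_i\partial_i^*\partial_i\ge2m.$$

So $g'$ is within $\|\Delta g'\|_2/\sqrt{2m}=O(n^{-1/2})$ of a polynomial $g''$ of pure Hermite degree $k$ with $\Delta g''=0$. Since $(x'^\top\nabla-\Delta)g''=kg''$, this polynomial is homogeneous. Put $f_k(y):=g''(\sqrt ny)$. Finally, $\mathbb Ef_k(y_1)^2=\mathbb E|y_1|^{2k}\,\|f_k\|_{\mathbb S}^2$ and $\mathbb E|y_1|^{2k}\to1$. ∎

**Reduction to polynomials.** Let $\tilde h$ be a nonzero partial sum of the Hermite series of $h$, with associated $\tilde\psi$ and $\tilde L$. Put $\eta^2=\psi(1)-\tilde\psi(1)$. The functions $\ell_{\tilde h}$ and $\ell_h-\ell_{\tilde h}$ are orthogonal, so their normalized sums have independent normal limits. By Lemma 1(a), with $G\sim N(0,1)$,

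$$\mathbb E|L-\tilde L|\to\mathbb E|e^{\eta G-\eta^2/2}-1|\le\eta.$$

Also $0\le\psi-\tilde\psi\le\eta^2$ on $[0,1]$, so $|\mathcal E(\psi,\gamma)-\mathcal E(\tilde\psi,\gamma)|\le\eta^2$. We can make $\eta$ arbitrarily small, and attainment passes to the limit by a diagonal argument. It therefore suffices to prove Theorems 1, 2 and 4 for polynomial $h$, and we assume this in their proofs. In that case, Lemma 1 and the independence of the columns give

$$\log L=F(B)-\psi(1)/2+o_P(1).\tag{5}$$

**Proof of Lemma 2.** Represent $V$ as $UV_0$, where $U$ is Haar on $SO(m)$ and $V_0$ is an independent copy of $V$. Condition on $V_0$; all estimates below are uniform in it. The means vanish because harmonics of positive degree are centered.

We have $\mathbb E\vartheta^2=O(n^{-1})$ and $\mathbb E\vartheta^4=O(n^{-2})$. For $k\ge3$ and $|u|,|v|\le\log n$, the last factor in (F3) is therefore

$$(u^\top v)^k+n^{o(1)}O\big(|u^\top v|/n+n^{-2}\big).$$

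Since $\sum_{j,l}|(A_i^\top A_{i'})_{jl}|\le p^{3/2}\log^2n$, the covariance formula follows.

Next fix $i$, and put $u_j=V_0A_ie_j$,

$$M_1=\max_j|\nabla g_i(Uu_j)|,\qquad M_2=\max_j\|\nabla^2g_i(Uu_j)\|_F.$$

Any $g\in\mathcal H_k$ has $\partial_lg\in\mathcal H_{k-1}$ and $\sum_l\|\partial_lg\|_{\mathbb S}^2=k(2k+m-2)\|g\|_{\mathbb S}^2$. Apply this identity twice, and bound the maxima by (F2) with arbitrarily large $s$. This gives $\|M_1\|_4\le n^{1/2+o(1)}$ and $\|M_2\|_4\le n^{1+o(1)}$.

The first two derivatives of $F_i(e^{t\Omega}U)$ at $t=0$ are

$$\frac1{\sqrt p}\sum_j\nabla g_i(Uu_j)^\top\Omega Uu_j$$

and

$$\frac1{\sqrt p}\sum_j\big\{(\Omega Uu_j)^\top\nabla^2g_i(Uu_j)\,\Omega Uu_j+\nabla g_i(Uu_j)^\top\Omega^2Uu_j\big\}.$$

They are bounded by $M_1\|A_i\|\|\Omega\|_F$ and $(p^{-1/2}M_2\|A_i\|^2+M_1\|A_i\|)\|\Omega\|_F^2$, respectively. So on $SO(m)$, both the gradient of $F_i$ and the operator norm of its Hessian have $L^4$ norm at most $n^{1/2+o(1)}$. By (F4),

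$$\mathrm{Var}\langle\nabla F_i,\nabla F_{i'}\rangle\le n^{1+o(1)}.$$

Coefficients can be absorbed into the $g_i$, so it suffices to prove normality of $T=\sum_iF_i$. Let $\lambda_i=k_i(k_i+m-2)$ and $\Gamma=\sum_i\lambda_i^{-1}\langle\nabla F_i,\nabla T\rangle$. Then $\mathrm{Var}\,\Gamma\le n^{-1+o(1)}$. Integration by parts gives $\mathbb E\Gamma=\mathbb ET^2$ and

$$\frac d{dt}\mathbb Ee^{\mathrm itT}=-t\,\mathbb E(\Gamma e^{\mathrm itT}).$$

Solving this equation, we obtain $|\mathbb Ee^{\mathrm itT}-e^{-t^2\mathbb ET^2/2}|\le\frac12t^2\sqrt{\mathrm{Var}\,\Gamma}\to0$. ∎

**Proof of Lemma 3.** For matrices of norm at most 3, the entries of $A^\top A'$ are bounded by 9, and their squares sum to at most $81p$. Hence $q$ is bounded on such matrices. It is positive semidefinite by Schur's product theorem. A subsequence argument now shows that the normal approximation of Lemma 2, with covariance $q$, is uniform over them.

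Since $B^\top B=S_n$ and $\max_{j,l}|(S_n-\mathbf I_p)_{jl}|=o_P(1)$, and since only powers $k\ge3$ occur,

$$q(B_0,B_0)=\psi(1)+o_P(1).\tag{6}$$

Let $A'$ be independent of $(B_0,\overline B)$, with $\|A'\|\le3$. By (1) with $s>8$, the largest entry of $(B_0-\overline B)^\top A'$ in absolute value is $o_P(1)$. For $k\ge3$ and $|x|,|y|\le9$, we have $|x^k-y^k|\le C|x-y|(x^2+y^2)$. Therefore

$$q(B_0,A')-q(\overline B,A')=o_P(1).\tag{7}$$

Define

$$L_M(A):=\min\{M,e^{F(A)-q(A,A)/2}\},\qquad R_M:=L_M(B_0)-L_M(\overline B).$$

Let $R_M'$ be formed from the same $V$ and an independent copy $(B_0',\overline B')$ of the pair. Then $\|\mathbb E(R_M\mid V)\|_2^2=\mathbb ER_MR_M'$.

Condition on the four matrices. Replacing the four values of $F$ by normal variables with covariance $q$ changes this expectation by $o(1)$. Removing the truncation from those normal variables changes it by at most some $\epsilon(M)$ that tends to 0 as $M\to\infty$, because their variances are bounded. What remains is

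$$\mathbb E\big\{e^{q(B_0,B_0')}-e^{q(B_0,\overline B')}-e^{q(\overline B,B_0')}+e^{q(\overline B,\overline B')}\big\},$$

which tends to 0 by (7). Thus $\limsup_n\|\mathbb E(R_M\mid V)\|_2^2\le\epsilon(M)$.

Let $\tau=\tau(V)$ have level $\alpha$. By (5) and (6), $\min\{L,M\}-L_M(B_0)\to0$ in $L^1$. The power therefore satisfies

$$\mathbb E\tau L\le\mathbb E\tau L_M(\overline B)+\sqrt{\epsilon(M)}+\mathbb E(L-M)_++o(1).$$

For $c>0$ we have $\tau L_M(\overline B)\le c\tau+(L_M(\overline B)-c)_+$. The function $v\mapsto\mathbb E(e^{\sqrt vG-v/2}-c)_+$ is continuous, and it is nondecreasing by Jensen's inequality. Applying Lemma 2 given $\overline B$, we get

$$\limsup_n\mathbb E\tau L_M(\overline B)\le c\alpha+\mathbb E(e^{\sqrt vG-v/2}-c)_+.$$

For $c=\exp\{\sqrt v\,\Phi^{-1}(1-\alpha)-v/2\}$, the right side equals $\beta(v)$. Let $M\to\infty$ and use the uniform integrability of $L$. ∎

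**Proof of Lemma 4.** By compactness and the weak continuity of $\mathcal A_\gamma$ on laws on $[0,C]$, we may assume that $\mu_{\mathbf D}\to\mu$. We use the Marchenko–Pastur theorem in the form of Silverstein and Bai (1995). It states that the spectral law of $Y\mathbf D^2Y^\top$ converges to a law $\nu$ whose transform $g(u)=\int(x+u)^{-1}\nu(dx)$ satisfies

$$u=\frac1{g(u)}-\gamma\int\frac{x^2}{1+x^2g(u)}\,\mu(dx),\qquad u>0.$$

By (F1), $p^{-1}\mathbb E\|Y\mathbf D\|_*\to\gamma^{-1}\int\sqrt x\,\nu(dx)$.

Put $g(u)=s^{-2}$ and $b(s)=\{1-\gamma\int x^2(x^2+s^2)^{-1}\mu(dx)\}^{1/2}$. The equation gives $\sqrt u=sb(s)$ and $1-ug(u)=1-b(s)^2$. The map $s\mapsto sb(s)$ is an increasing bijection of $(0,\infty)$. Since $\sqrt x=\frac2\pi\int_0^\infty x(x+u)^{-1}d\sqrt u$,

$$\int\sqrt x\,\nu(dx)=\frac2\pi\int_0^\infty(1-b^2)\,d(sb)=\frac4{3\pi}\int_0^\infty(1-b^3)\,ds.$$

In the last step we integrated $s\,d(b-b^3/3-2/3)$ by parts. This proves the first claim.

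The inequality $1-(1-y)^{3/2}\le3y/2$ gives $\mathcal A_\gamma(\mu)\le\int x\,\mu(dx)$. By scaling, $\mathcal A_\gamma(\delta_x)=x\mathcal A_\gamma(\delta_1)$. Differentiating at $x=1$ gives

$$\mathcal A_\gamma(\delta_1)=\frac4\pi\int_0^\infty\sqrt{1-\frac\gamma{1+s^2}}\;\frac{s^2}{(1+s^2)^2}\,ds,\tag{8}$$

which equals $a(\gamma)$ by the substitution $s=\tan\theta$. ∎

**Proof of Theorem 1.** (a) For later use, consider any weighted root (2) whose weights $d_j$ lie in a fixed compact subset of $(0,\infty)$. Then $B=|Y\mathbf D|\mathbf D^{-1}$, where $|A|:=(A^\top A)^{1/2}$.

Changing the signs of columns of $Y$ conjugates $B$ by a sign matrix. Hence $\overline B:=\mathbb EB$ is diagonal, say with entries $a_j$. Since $0\le B_{jj}\le|y_j|$, we have

$$0\le a_j\le1,\qquad\sum_jd_ja_j=\mathbb E\|Y\mathbf D\|_*,\qquad v_n:=q(\overline B,\overline B)=\frac1p\sum_j\psi(a_j).\tag{9}$$

By Lemma 4 and Jensen's inequality, $v_n$ stays away from zero.

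Araki and Yamagami (1981) proved that $\||A|-|A'|\|_F\le\sqrt2\|A-A'\|_F$. So $u^\top Be_j$ is a $C$-Lipschitz function of $Y$ when $|u|\le1$, and (F1) gives (1). By (7), $q(B_0,\overline B)=v_n+o_P(1)$.

Pass to a subsequence on which $v_n\to v$. By Lemma 2 and (6), the pair $(F(\overline B),F(B))$ is asymptotically normal with variances $v$ and $\psi(1)$ and covariance $v$. By (5) and Le Cam's third lemma, $F(\overline B)$ tends to $N(v,v)$ under the alternative. Hence the level $\alpha$ residual test that rejects for large $F(\overline B)$ has power

$$\beta(v_n)+o(1).\tag{10}$$

Now take $\mathbf D=\mathbf I_p$. The $a_j$ are equal by symmetry, and they tend to $a$ by Lemma 4. So $v_n\to\psi(a)$. Lemma 3 gives the upper bound, and (10) shows that it is attained.

The same argument shows that the statistic $F(a\mathbf I_p)$ attains it. The degree $k$ component of $\ell_{h^{(a)}}$ is $a^k\ell_{h,k}$. By Lemma 1(b), (4) and (3), the statistic $p^{-1/2}\sum_j\ell_{h^{(a)}}(Ze_j)$ differs from $F(a\mathbf I_p)$ by a constant plus $o_P(1)$. By contiguity, it has the same limiting power.

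(b) The upper bound follows from Lemma 1(a) and the Neyman–Pearson lemma. For attainment, reject when $p^{-1/2}\sum_j\ell_h(x_j)$ exceeds its conditional null $(1-\alpha)$-quantile given $(\overline X_n,S_n)$, randomizing at ties. By sufficiency, the size is exactly $\alpha$ under every normal law.

The statistic equals $F(S_n^{1/2})+o_P(1)$. By Lemma 2 and (6), the conditional quantile tends in probability to $\sqrt{\psi(1)}\,\Phi^{-1}(1-\alpha)$. Contiguity and Le Cam's third lemma give the limiting power $\beta(\psi(1))$. ∎

### 6.2 Proofs for Section 3

**Proof of Theorem 2.** *Attainment.* Let $\mu$ have compact support in $(0,\infty)$, and choose weights in that support with $\mu_{\mathbf D}\to\mu$. By (9) and Lemma 4,

$$v_n\ge\frac1p\sum_j\{d_ja_j-\psi^*(d_j)\}\to J(\mu).$$

Translating a measure slightly to the right changes $J$ only slightly, so such $\mu$ approach the supremum. By (10) and a diagonal argument, some sequence of weighted roots and tests has power at least $\beta(\mathcal E(\psi,\gamma))-o(1)$.

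*Upper bound.* Consider any rule. Let $\Xi$ be an independent $p\times p$ matrix of standard normal variables, and put

$$\widetilde B:=n^{1/4}B_0+\Xi,\qquad\overline B:=\mathbb E(B_0\mid\widetilde B).$$

Then $\|\overline B\|\le3$, and $(B,\overline B)$ is independent of $V$. Condition (1) holds because

$$n^{1/4}u^\top(B_0-\overline B)e_j=\mathbb E(u^\top\Xi e_j\mid\widetilde B)-u^\top\Xi e_j.$$

It remains to bound $q(\overline B,\overline B)$. For positive semidefinite $P$ and $k\ge2$,

$$\sum_{j,l}|P_{jl}|^k\le\sum_j\big((P^2)_{jj}\big)^{k/2}\le\operatorname{tr}P^k.$$

So if $s_1,\dots,s_p\in[0,3]$ are the singular values of $\overline B$, then

$$q(\overline B,\overline B)\le\frac1p\sum_j\psi(s_j).\tag{11}$$

We claim that every $\widetilde B$-measurable $\mathbf D=\operatorname{diag}(d_j)$ with entries in $[0,C]$ satisfies

$$\frac1p\sum_jd_js_j\le\mathcal A_\gamma(\mu_{\mathbf D})+o_P(1).\tag{12}$$

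Take a measurable singular value decomposition $\overline B=O_1\operatorname{diag}(s_j)O_2^\top$. Since $Y=VB$ and $V$ has orthonormal columns,

$$\sum_jd_js_j=\mathbb E\{\operatorname{tr}(O_1^\top B_0O_2\mathbf D)\mid\widetilde B\}\le\mathbb E(\|YO_2\mathbf D\|_*\mid\widetilde B).$$

For fixed $O_2$ and $\mathbf D$, the function $Y\mapsto\|YO_2\mathbf D\|_*$ is $C\sqrt p$-Lipschitz. Under the unconditional law of $Y$, it is therefore sub-Gaussian with variance proxy $C^2$. Its mean is $p\mathcal A_\gamma(\mu_{\mathbf D})+o(p)$, by rotation invariance and Lemma 4.

Let $\mathcal K$ be the Kullback–Leibler divergence of the law of $Y$ given $\widetilde B$ from its unconditional law. The Donsker–Varadhan inequality yields

$$\mathbb E(\|YO_2\mathbf D\|_*\mid\widetilde B)\le p\mathcal A_\gamma(\mu_{\mathbf D})+o(p)+C\sqrt{2\mathcal K}.$$

In terms of mutual information,

$$\mathbb E\mathcal K=I(Y;\widetilde B)\le I(B_0;\widetilde B)\le\tfrac12\sqrt n\,\mathbb E\|B_0\|_F^2\le\tfrac92p\sqrt n.$$

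Hence $\sqrt{\mathcal K}=O_P(n^{3/4})=o_P(p)$, which proves (12).

We apply (12) twice. First take $d_j=\mathbb 1(s_j>1)$. The last inequality of Lemma 4 gives $p^{-1}\sum_j(s_j-1)_+=o_P(1)$. So in (11) we may replace $s_j$ by $r_j:=\min\{s_j,1\}$, at a cost of $o_P(1)$.

Next take $d_j=\psi'(r_j)$. By convexity, $\psi(r_j)=d_jr_j-\psi^*(d_j)\le d_js_j-\psi^*(d_j)$. Hence

$$q(\overline B,\overline B)\le J(\mu_{\mathbf D})+o_P(1)\le\mathcal E(\psi,\gamma)+o_P(1).$$

Lemma 3 completes the proof. ∎

**Proof of Theorem 3.** Write $a=a(\gamma)<1$ and $x_0=\psi'(a)$. Then $\psi^*(x_0)=ax_0-\psi(a)$ and $J(\delta_{x_0})=\psi(a)$. Define

$$b(s):=\sqrt{1-\frac\gamma{1+s^2}},\qquad\Psi(u):=\frac2\pi\int_0^\infty b(s)\frac{u^2}{u^2+s^2}\,ds,\qquad\chi(u):=x_0\Psi(u)-\psi^*(x_0u).$$

The function $y\mapsto1-(1-y)^{3/2}$ is concave, so $J$ is concave. Its derivative at $\delta_{x_0}$ in the direction $\mu-\delta_{x_0}$ is

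$$\int\{\chi(x/x_0)-\chi(1)\}\,\mu(dx).$$

Consequently, $\mathcal E(\psi,\gamma)=\psi(a)$ if $u=1$ maximizes $\chi$ on $[0,\infty)$, and $\mathcal E(\psi,\gamma)>\psi(a)$ otherwise.

(a) We have

$$\Psi'(u)=\frac4\pi\int_0^\infty b(us)\frac{s^2}{(1+s^2)^2}\,ds\le1,$$

and $\Psi'(1)=a$ by (8). Put $\zeta=\sqrt{1-\gamma}$ and $\kappa=1/(2K-1)$. The assumption on $\gamma$ says that $\zeta\ge1-1/K$. Hence

$$\frac{sb'(s)}{b(s)}=\frac{s^2}{s^2+\zeta^2}-\frac{s^2}{s^2+1}\le\frac{1-\zeta}{1+\zeta}\le\kappa.$$

It follows that $\Psi'(u)\le au^\kappa$ for $u\ge1$, with the reverse inequality for $u\le1$.

The polynomial $\psi'$ has degree $2K-1$ and nonnegative coefficients. So $(\psi')^{-1}(x_0u)\ge au^\kappa$ for $u\ge1$, with the reverse inequality for $u\le1$. Since

$$\chi'(u)=x_0\big[\Psi'(u)-\min\{1,(\psi')^{-1}(x_0u)\}\big],$$

the function $\chi$ is nondecreasing on $[0,1]$ and nonincreasing on $[1,\infty)$.

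(b) We have $\chi(0)=0$ and $\psi(a)\le ax_0/(2k_0)$. Thus

$$\chi(1)\le x_0\{\Psi(1)-a+a/(2k_0)\},$$

and it suffices to show that $a-\Psi(1)>a/(2k_0)$.

At $\gamma=1$, we have $\Psi(1)=2/\pi=3a/4$. By continuity, $a-\Psi(1)>a/6$ for all $\gamma$ at least some absolute $\gamma_0<1$, and this suffices because $k_0\ge3$. For general $\gamma$, substituting $s=\tan\theta$ and pairing $\theta$ with $\pi/2-\theta$ gives

$$\begin{aligned}a-\Psi(1)&=\frac2\pi\int_0^{\pi/4}\Big(\sqrt{1-\gamma\sin^2\theta}-\sqrt{1-\gamma\cos^2\theta}\Big)\cos2\theta\,d\theta\\&\ge\frac\gamma\pi\int_0^{\pi/4}\cos^22\theta\,d\theta=\frac\gamma8.\end{aligned}$$

This exceeds $a/(2k_0)$ when $\gamma\ge4/k_0$.

(c) The value $\mathcal E(\psi,\gamma)$ is nondecreasing in $\psi$. It is nonincreasing in $\gamma$, by the concavity used above. Since $\psi(r)\le\psi(1)r^6$ on $[0,1]$, part (a) with $K=3$ gives the claim. ∎

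### 6.3 Proof for Section 4

**Proof of Theorem 4.** Put $b_j:=p(NR^2)^{-1}\sum_lt_{lj}^2$. We can write $t_l=R\rho_lG_l/|G_l|$, with standard normal vectors $G_l$ and $\rho_l\to1$ in probability. So $b_j=(1+o_P(1))N^{-1}\sum_lG_{lj}^2$, uniformly in $j$. It therefore suffices to treat nonrandom points that satisfy

$$\max_{l,j}|t_{lj}|\le n^{-1/3},\qquad\max_jb_j\le\log^2n,\qquad\frac1p\sum_jb_j\to1,\qquad\frac1p\sum_jb_j^2\to1+\frac2N.$$

Let $\xi_k(x):=n^{-1/2}\sum_i\mathrm{He}_k(x^{(i)})$. The column $z=z(Ve_j)$ has empirical mean 0 and variance 1. Its third and fourth empirical cumulants are therefore $\sqrt{6/n}\,\xi_3(z)$ and $\sqrt{24/n}\,\xi_4(z)$. The fifth derivative of $\Lambda_j$ is the fifth cumulant of a law supported on the entries of $z$. Taylor's theorem gives

$$\frac{\sqrt n\{\Lambda_j''(t)-1\}}t=\sqrt6\,\xi_3(z)+\sqrt6\,t\,\xi_4(z)+O\big(\sqrt n\,t^2\max_i|z^{(i)}|^5\big).$$

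By (4) and (F2), $\xi_3(z)$ and $\xi_4(z)$ are bounded in $L^4$. Each entry of $z$ has bounded moments of all orders, so the maximum has moments of order $n^{o(1)}$. Thus the left side equals $\sqrt6\,\xi_3(z)+o(1)$ in $L^4$, uniformly over $0<|t|\le n^{-1/3}$.

Now define

$$g(x):=\frac{\sqrt2}n\sum_{i<i'}\mathrm{He}_3(x^{(i)})\mathrm{He}_3(x^{(i')}).$$

Then $\xi_3^2-1-\sqrt2g\to0$ in Gaussian $L^2$. Lemma 1(b), applied under (B) to $\mathrm{He}_3$, gives $g^\circ\in\mathcal H_6$ with $\|g(x_1)-g^\circ(y_1)\|_2\to0$ and $\|g^\circ\|_{\mathbb S}\to1$. By (4),

$$\frac p{6NR^2}D^{(n)}_N=\sum_jb_j\{1+\sqrt2g^\circ(Ve_j)+r_j(Ve_j)\},\qquad\max_j\|r_j\|_{\mathbb S}\to0.$$

Put $A=\operatorname{diag}(b_j^{1/6})$. By (3) and homogeneity,

$$\frac{\sqrt p}{6\sqrt2NR^2}\big(D_N^{(n)}-\mathbb ED_N^{(n)}\big)=\frac1{\sqrt p}\sum_jg^\circ(VAe_j)+o_P(1).$$

For the symmetric root, (1) gives $\max_{j,l}|(B_0)_{jl}-a\delta_{jl}|=o_P(1)$, where $a=a(\gamma)$. Each row of $B_0$ has norm at most 3, so

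$$\frac1p\sum_{j,l}b_j(B_0)_{jl}^6=a^6+o_P(1).$$

Moreover, with $f_6=0$ when $w_6=0$, we have $\langle g^\circ,f_6\rangle_{\mathbb S}=\mathbb E\{g(x_1)\ell_{h,6}(x_1)\}+o(1)$. This tends to 0 under (A) and to $c_3^2/\sqrt2$ under (B).

Apply Lemma 2 given $B$. The normalized statistic and $F(B)$ are jointly asymptotically normal, and the former has variance $1+2/N$. Their covariance is 0 under (A) and $c_3^2a^6/\sqrt2$ under (B). By (5) and Le Cam's third lemma, the information of the test is the squared covariance divided by $1+2/N$, as claimed. ∎
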